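\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Limits of penalized least squares]{Limits of penalized least squares regression with heavy-tailed errors}
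\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Han and Wellner showed that least squares over a bounded class with entropy exponent $\alpha\in(0,2)$ converges at the rate $n^{-1/(2+\alpha)}\vee n^{-1/2+1/(2p)}$ when the errors are independent of the covariates and have an $L_{p,1}$ moment. We determine how far regularization can improve this rate for i.i.d.\ errors. We allow every penalty that does not depend on the responses, convex or not. This includes all posterior means under a Gaussian likelihood.

Let $1<p<1+2/\alpha$. If the estimator is a mixture of functions from a bounded working model with entropy exponent $\alpha$, then no improvement is possible in the worst case, in either empirical or population $L_2$ loss.

If the fitted values are unrestricted, then for $p>2$ the optimal worst-case rate in empirical $L_2$ loss is
\[
n^{-\frac1{2+\alpha}}\vee n^{-\frac{p}{2p+2+\alpha}}\quad\text{or}\quad n^{-\frac1{2+\alpha}}\vee n^{-\frac{p}{2p+2}},
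\]
under bracketing entropy and uniform entropy respectively. So under bracketing no penalty or prior lowers the critical moment $1+2/\alpha$, whereas under uniform entropy regularization is worth exactly one moment.

The lower bounds follow from a single inequality, obtained by planting outliers on the support of the signal.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and problems}
We observe
\begin{equation}\label{model}
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n.
\end{equation}
The $X_i$ are i.i.d.\ with law $P$ on $\mathcal X$, and the errors $\xi_i$ are i.i.d.\ and independent of the $X_i$. The function $f_0$ belongs to a class $\cF$ of functions bounded by $1$. The size of $\cF$ is usually measured by one of two conditions, with $\alpha\in(0,2)$ and $K\ge1$:
\begin{enumerate}
\item[(B)] $\log\mathcal N_{[\,]}(\eps,\cF,L_2(P))\le K\eps^{-\alpha}$ for $0<\eps\le1$;
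\item[(U)] $\sup_Q\log\mathcal N(\eps,\cF,L_2(Q))\le K\eps^{-\alpha}$ for $0<\eps\le1$, where $Q$ ranges over finitely supported probability measures.
\end{enumerate}
Under either condition, Han and Wellner \cite[Theorem 3]{HW} proved that for centered errors with an $L_{p,1}$ moment, the least squares estimator (LSE) has $L_2(P)$ loss
\begin{equation}\label{HWrate}
\mathcal O_{\mathbf P}\big(n^{-\frac1{2+\alpha}}\vee n^{-\frac12+\frac1{2p}}\big).
\end{equation}
The first term is the rate for Gaussian errors. The second, the noise rate, takes over when $p<1+2/\alpha$. Estimators built on robust loss functions can avoid it \cite[Section 3.3]{HW}.

In practice one seldom minimizes the squared error over exactly the class $\cF$. One adds a penalty, passes to a sieve or to a larger model, or averages against a Gaussian likelihood. These devices are meant to prevent overfitting, and the noise rate comes from overfitting a few large errors. This suggests the following question.

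\begin{question}
Can a well chosen penalty, prior or working model reach the Gaussian rate with fewer than $1+2/\alpha$ moments?
\end{question}

We show that it cannot, in the worst case, if the working model also satisfies (B) or (U). This leaves open the use of a much larger working model, in which the fit is free to chase individual observations.

\begin{question}
What is the best rate attainable by penalized least squares when nothing at all is assumed about the penalty?
\end{question}

The table gives the answers for $p>2$. In each row the optimal worst-case rate is the maximum of $n^{-1/(2+\alpha)}$ and the noise rate.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllll}
class $\cF$&working model&loss&noise rate&critical $p$\\\hline
(B) or (U)&(B) or (U)&population&$n^{-(p-1)/(2p)}$&$1+2/\alpha$\\
(B)&arbitrary&empirical&$n^{-p/(2p+2+\alpha)}$&$1+2/\alpha$\\
(U)&arbitrary&empirical&$n^{-p/(2p+2)}$&$2/\alpha$
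\end{tabular}
\end{center}
The upper bound in the first row is \eqref{HWrate}; the other five bounds are proved here. Two features stand out.
\begin{itemize}
\item Under (B), the curve $p=1+2/\alpha$ is a barrier for the squared error criterion itself. Below the curve, regularization improves the exponent, but it does not move the curve.
\item Conditions (B) and (U) give the same bound for the LSE, yet they have different optimal rates once penalties are allowed. Under (U) the best penalty replaces $p$ by $p+1$ in \eqref{HWrate}.
\end{itemize}

The earlier lower bounds of this kind that we know concern particular estimators. Theorem 4 of \cite{HW} treats some minimizer of the unpenalized criterion, with a class and a moment index that change with $n$. Mitchell and van de Geer \cite[Section 5.2]{MvdG} obtain the noise rate for least squares selection from a finite list. Han and Wellner \cite{HW2} treat the LSE over VC-subgraph classes with about two moments. Fan, Gu and Zhou \cite{FGZ} treat least squares and Huber estimators over ReLU networks. Upper bounds under further structure, or for heteroscedastic errors, are in \cite{KP,DLX}. Closer in aim is the work of Celentano and Montanari \cite{CM}, who bound all convex penalties at once. Their setting is linear regression with Gaussian design, and their obstruction is unrelated to heavy tails.

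Section \ref{sec:plant} states the main inequality and Section \ref{sec:reg} derives the rates. Proofs are in Sections \ref{sec:proofs} and \ref{sec:rest}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $f(X)=(f(X_i))_{i\le n}$. The population norm is $\|f\|_P=(Pf^2)^{1/2}$. The empirical norm is $\|f\|_n=n^{-1/2}|f(X)|$, and for $\theta\in\R^n$ we put $\|\theta-f\|_n=n^{-1/2}|\theta-f(X)|$. The empirical measure is $\Prob_n$, the $\epsilon_i$ are independent random signs, and $\|\cdot\|_{\cF}$ is the supremum of the absolute value over $\cF$. We set
\[
\|\xi\|_{p,1}=\int_0^\infty\Prob(|\xi|>t)^{1/p}\,dt.
\]
As in \cite{HW}, function classes are taken to be countable, and estimators are measurable. The set of mixtures $\int g\,d\mu(g)$, for $\mu$ a probability measure on $\cG$, is $\co(\cG)$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, on $f_0$ or on the estimator.

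\section{The planting inequality}\label{sec:plant}

\subsection{Penalized least squares rules}

\begin{definition}
A map $\hat\theta:\mathcal X^n\times\R^n\to\R^n$ is a \emph{penalized least squares (PLS) rule} if for every design $x$ there is a function $\pen_x:\R^n\to(-\infty,\infty]$, not identically $\infty$, such that
\[
\hat\theta(x,y)\in\operatorname*{argmin}_{\theta\in\R^n}\big\{|y-\theta|^2+\pen_x(\theta)\big\}\qquad\text{for all }y\in\R^n.
\]
\end{definition}

The penalty may depend on $n$, on the design, on $\cF$ and on the error law. Constraints are expressed by infinite values. We drop $x$ from the notation when the design is fixed.

The function $V(y)=\max_\theta\{\ip y\theta-\frac12|\theta|^2-\frac12\pen(\theta)\}$ is finite and convex, and
\begin{equation}\label{subgrad}
\hat\theta(y)\in\partial V(y)\qquad\text{for all }y.
\end{equation}
Conversely, if \eqref{subgrad} holds for a finite convex $V$ with conjugate $V^*$, then $\hat\theta$ is a PLS rule with penalty $2V^*-|\cdot|^2$. This characterization is known; see \cite{GN}. Taking
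\[
V(y)=\sigma^2\log\int\exp\big\{\big(\ip y\theta-|\theta|^2/2\big)/\sigma^2\big\}\,d\Pi(\theta)
\]
shows that the posterior mean under a Gaussian likelihood is a PLS rule, for every prior $\Pi$ and every fixed $\sigma$; compare \cite{Gr}. The same applies to exponential weights at any temperature.

\subsection{The inequality}
The design plays no role in this subsection. Partition $\{1,\dots,n\}$ into blocks $C_1,\dots,C_M$ with $m/2\le|C_j|\le2m$. Let the errors be i.i.d., and suppose that for some $T\ge m$ and $q>0$,
\begin{equation}\label{jump}
\Prob(|\xi_1|\le T/2)\ge\tfrac12,\qquad\Prob(T\le\xi_1\le2T)\ge q.
\end{equation}
Let $A$ be a random $d$-element subset of $\{1,\dots,M\}$, independent of $\xi$, and let $A'$ be an independent copy. The signal $s_A\in\{0,1\}^n$ is the indicator of $C_A=\bigcup_{j\in A}C_j$. Put
\[
\chi^2=\E\Big(1+\frac2{qm}\Big)^{|A\cap A'|}-1.
\]
To each value of $A$ attach a compact, possibly empty, set $\Theta_A\subset\R^n$ of fits that count as successful. Let $\Theta$ be the union of these sets. With $B_i$ i.i.d.\ Bernoulli$(q)$, and with $\sup\emptyset=0$, define
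\begin{gather*}
\eta_A=\frac1{md}\max\Big\{\sup_{\theta\in\Theta_A}\sum_{i\in C_A}|\theta_i-1|,\ \sup_{\theta\in\Theta}\sum_{i\in C_A}\dist(\theta_i,[0,1])\Big\},\\
\eta=\E\eta_A,\qquad v^2=\E\sup_{\theta\in\Theta}\sum_{i=1}^n(B_i+q)\theta_i^2.
\end{gather*}

\begin{theorem}\label{thm:plant}
In this setting, every PLS rule satisfies
\[
\Prob\big(\hat\theta(s_A+\xi)\in\Theta_A\big)\le56\Big(\eta+\frac1{\sqrt m}+\frac mT+\frac{\chi v}d\Big).
\]
\end{theorem}

The idea is as follows. If the rule recovers $s_A$, then $V$ has slope about $1$ in the coordinates of $C_A$. By convexity, planting one error of size $T\gg m$ in each block of $A$ raises $V$ by an amount of order $Td$, even after the signal is removed. But if $\chi$ is small, the planted errors look like ordinary ones. So $V(\xi)$ must fluctuate strongly, which forces the rule to fit many outliers.

The computation of $\chi^2$ from the overlap of two copies is the second moment method of detection theory; see \cite{ABDL}. We combine it with the Hammersley--Chapman--Robbins and Efron--Stein inequalities, applied to $V$.

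\section{Nonparametric regression: optimal rates for PLS rules}\label{sec:reg}

The lower bounds hold for any fixed error law with the following property, where $p>1$:
\begin{enumerate}
\item[(T)] there are $c_0,t_0>0$ with $\Prob(t\le\xi_1\le2t)\ge c_0t^{-p}$ for all $t\ge t_0$.
\end{enumerate}
An example is Student's law with $p$ degrees of freedom, which has all moments of order less than $p$.

\subsection{Lower bound for working models of moderate size}

\begin{theorem}\label{thm:small}
Assume \textup{(T)}. Suppose that for every power $M$ of two, $\cF$ contains the indicators of the cells of a partition of $\mathcal X$ into $M$ sets of probability $1/M$. Let $\cG$ be a class of functions bounded by $1$. Consider estimators $\hat f$ with values in $\co(\cG)$ such that $\hat f(X)$ is a PLS rule.
\begin{enumerate}
\item Let $\cG$ be a fixed $P$-Glivenko--Cantelli class. For each $\gamma>0$ there are $c>0$ and $n_0$ such that for $n\ge n_0$, every such estimator satisfies
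\[
\sup_{f_0\in\cF}\Prob\big(\|\hat f-f_0\|_n>c\,n^{-\frac12+\frac1{2p}}\big)\ge1-\gamma.
\]
\item Let $\cG$, which may now depend on $n$, satisfy \textup{(B)} or \textup{(U)} with fixed $K$ and $\alpha$, and let $p<1+2/\alpha$. Then the same conclusion holds for the loss $\|\hat f-f_0\|_n\wedge\|\hat f-f_0\|_P$.
\end{enumerate}
\end{theorem}

No relation between $\cF$ and $\cG$ is required. The theorem covers every penalized LSE over a subset of $\cG$, and the posterior mean for every prior on $\cG$.

\begin{example}
Let $P$ be uniform and $\cG=\cF$. The theorem applies to indicators of intervals, and to bounded step functions with a fixed number (at least three) of pieces. It also applies to indicators of convex subsets of $[0,1]^D$, with part (2) available for $D=2$ and $p<3$.

Such classes appear in Examples 1--3 of \cite{HW}, with the small sets removed. Here the classes are left intact, and the hard $f_0$ depends on $n$. A separate argument is needed for this, since the risk of an LSE need not increase with the model; see \cite{AG}.
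\end{example}

\begin{example}
Functions on $[0,1]$ that are bounded by $1$ and have total variation at most $2$ form a convex class satisfying (B) with $\alpha=1$. Under uniform design and (T) with $p<3$, no penalized LSE over this class attains the rate $n^{-1/3}$ uniformly in $f_0$. Neither does any Gaussian posterior mean for a prior on the class.
\end{example}

\subsection{Lower bound for arbitrary penalties}
We now drop the working model. When $P$ has no atoms, the fitted values then say nothing about an estimator away from the design. We therefore use the empirical loss.

Let $P$ be uniform on $[0,1)$. Let $\mathcal I$ be the class of indicators of dyadic intervals. It is a VC class, so it satisfies (U) for every $\alpha$. Next put
\[
\beta=\alpha/(2+\alpha)\in(0,1/2).
\]
Let $\mathcal C_\alpha$ consist of the indicators of those finite unions $S$ of dyadic intervals with the following property: for every $l\ge0$, at most $2^{\beta l}$ dyadic intervals of length $2^{-l}$ meet both $S$ and its complement. This is a box-counting class in the spirit of \cite{SN}. It satisfies (B) by Lemma \ref{lem:entropy} below.

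\begin{theorem}\label{thm:lower}
Assume \textup{(T)}. Let $(\cF,\rho_n)$ be either
\[
\big(\mathcal I,\ n^{-\frac p{2p+2}}\big)\qquad\text{or}\qquad\big(\mathcal C_\alpha,\ n^{-\frac p{2p+2+\alpha}}\big).
\]
There are $c,C>0$ such that the following holds for all large $n$ and all $t\in[n^{-1/(2p+4)},1]$. There is a prior $\pi$ on $\cF$ for which every PLS rule satisfies
\[
\int\Prob_{f_0}\big(\|\hat\theta-f_0\|_n\le c\,t\rho_n\big)\,d\pi(f_0)\le C\sqrt t.
\]
\end{theorem}

We have $n^{-p/(2p+2+\alpha)}\gg n^{-1/(2+\alpha)}$ exactly when $p<1+2/\alpha$. Thus one fixed class and one fixed error law keep all PLS rules away from the Gaussian rate.

\begin{remark}\label{rem:tuning}
A penalty tuned from the responses need not give a PLS rule. However, $\pi$ does not depend on the rule, so a union bound applies. Given $L=n^{o(1)}$ PLS rules, even the best of them, chosen with knowledge of $f_0$, has loss $\gtrsim\rho_n/L^2$ with probability at least $1/2$ for some $f_0$. In particular, cross-validation over a grid of polylogarithmic size cannot change the exponent.
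\end{remark}

\subsection{Upper bound}
For $\tau>0$, let $\hat\theta^\tau$ be any PLS rule with
\begin{equation}\label{pen}
\pen(\theta)=2\tau\inf_{f\in\cF}\sum_{i=1}^n|\theta_i-f(X_i)|\qquad\text{for }\theta\in[-1,1]^n,
\end{equation}
and $\pen(\theta)=\infty$ elsewhere.

\begin{theorem}\label{thm:upper}
Let $p>2$, $\E\xi_1=0$ and $\|\xi_1\|_{p,1}\le1$. Set
\[
\delta_n=\begin{cases}n^{-\frac1{2+\alpha}}\vee n^{-\frac p{2p+2+\alpha}}&\text{if $\cF$ satisfies \textup{(B)}},\\[2pt]
n^{-\frac1{2+\alpha}}\vee n^{-\frac p{2p+2}}&\text{if $\cF$ satisfies \textup{(U)}},\end{cases}
\]
and $\tau=\delta_n^{-2/p}$. Then $\sup_{f_0\in\cF}\E\|\hat\theta^\tau-f_0\|_n\le C_{K,\alpha,p}\,\delta_n$.
\end{theorem}

The link between an $\ell_1$ penalty on outliers and Huber's loss is well known \cite{Ga,SO}. Here $\hat\theta^\tau$ equals a Huber fit except at the outliers, where it has bounded spikes. The spikes count towards the loss, so $\tau$ must grow with $n$. Theorem \ref{thm:lower} shows that no penalty can manage this trade-off better.

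\subsection{Implications}
For $\ast\in\{\mathrm B,\mathrm U\}$ define
\[
R_n^\ast=\sup_{P,\,\cF}\ \sup_{\xi}\ \inf_{\hat\theta\ \mathrm{PLS}}\ \sup_{f_0\in\cF}\E\|\hat\theta-f_0\|_n.
\]
The first supremum is over designs and classes satisfying $(\ast)$ with given $K$ and $\alpha$. The second is over centered error laws with $\|\xi_1\|_{p,1}\le1$.

\begin{corollary}\label{cor}
Let $\alpha\in(0,2)$ and $p>2$, and let $K$ be large enough in terms of $\alpha$. Then
\[
R_n^{\mathrm B}\asymp n^{-\frac1{2+\alpha}}\vee n^{-\frac p{2p+2+\alpha}},\qquad
R_n^{\mathrm U}\asymp n^{-\frac1{2+\alpha}}\vee n^{-\frac p{2p+2}}.
\]
Hence the Gaussian rate is attained if and only if $p\ge1+2/\alpha$ under \textup{(B)}, and if and only if $p\ge2/\alpha$ under \textup{(U)}.
\end{corollary}

\begin{remark}
The gap between (B) and (U) has a geometric source. A class such as $\mathcal C_\alpha$ contains sets of very small measure that are scattered over many places. About $k^\beta$ outliers can be planted on such a set and stay hidden among $k$ others. Condition (U) limits how many sample points a function with very small norm can reach; see Lemma \ref{lem:U}.
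\end{remark}

\begin{remark}
Theorems \ref{thm:small} and \ref{thm:lower} hold for all $p>1$. We do not claim that Theorem \ref{thm:lower} is sharp for $p\le2$.
\end{remark}

\section{Proofs for the main results: main steps}\label{sec:proofs}

\subsection{Preliminaries}
We use symmetrization and contraction freely, together with two published inequalities. The first is the local maximal inequality (\cite[Lemma 3.4.2]{vdVW} and \cite[Theorem 2.1]{vdVW2}). Suppose $\cH$ satisfies (B) or (U), and all $h\in\cH$ have $\|h\|_P\le\sigma$ and $\|h\|_\infty\le b$, where $\sigma\le b\le1$. Then
\begin{equation}\label{local}
\E\Big\|\sum_{i=1}^k\epsilon_ih(X_i)\Big\|_{\cH}\lesssim\sqrt k\,\sigma^{1-\alpha/2}+b\,\sigma^{-\alpha}.
\end{equation}
The second is the multiplier inequality \cite[Theorem 1]{HW}. Let $\psi$ be concave and non-decreasing, with $\psi(0)=0$, and suppose the left side of \eqref{local} is at most $\psi(k)$ for $1\le k\le n$. If the $\omega_i$ are i.i.d., centered and independent of the $X_i$, then
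\begin{equation}\label{mult}
\E\Big\|\sum_{i=1}^n\omega_ih(X_i)\Big\|_{\cH}\le4\int_0^\infty\psi\big(n\Prob(|\omega_1|>t)\big)\,dt.
\end{equation}

To apply Theorem \ref{thm:plant}, we partition $\mathcal X$ into cells $I_1,\dots,I_M$ of probability $1/M$, and put $m=n/M$ and $C_j=\{i:X_i\in I_j\}$. Let $\mathcal D$ be the event that $m/2\le|C_j|\le2m$ for all $j$. By Chernoff's bound,
\begin{equation}\label{design}
\Prob(\mathcal D^c)\le2Me^{-m/8}.
\end{equation}
On $\mathcal D$, suppose that $|\theta-s_{A'}|\le r\sqrt{md}$ with $r\le1$. By Cauchy--Schwarz, for every $A$,
\begin{equation}\label{balls}
\sum_{i\in C_A}|\theta_i-(s_{A'})_i|\le2r\,md,\qquad|\theta|^2\le6md.
\end{equation}

\subsection{Proof of Theorem \ref{thm:plant}}

\noindent\textbf{(Step 1: restriction to $\Theta$.)}
Let $V$ be as in \eqref{subgrad}. If $V^*\equiv\infty$ on $\Theta$, then $\hat\theta$ never lies in $\Theta$ and there is nothing to prove. Otherwise
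\[
\tilde V(y)=\max_{\theta\in\Theta}\{\ip y\theta-V^*(\theta)\}
\]
is finite and convex. The maximum is attained because $V^*$ is lower semicontinuous, and each maximizer is a subgradient of $\tilde V$. If $\hat\theta(y)\in\Theta$, then $\hat\theta(y)$ is a maximizer. Choose a measurable maximizer that equals $\hat\theta(y)$ in that case. This can only increase the probability to be bounded. So we may assume that $\hat\theta$ takes all its values in $\Theta$.

\smallskip
\noindent\textbf{(Step 2: planting.)}
Let $\nu_0$ and $\nu_1$ be the conditional laws of $\xi_1$ given the two events in \eqref{jump}. These events are disjoint, so $q\le1/2$. The law of $\xi_1$ can be written as
\[
\tfrac12\big((1-q)\nu_0+q\nu_1\big)+\tfrac12\nu_2
\]
for some probability measure $\nu_2$. Generate i.i.d.\ pairs $(\zeta_i,\Delta_i)$ as follows. With probability $1/2$, draw $(\zeta_i,\zeta_i+\Delta_i)$ from $\nu_0\otimes\nu_1$. Otherwise draw $\zeta_i$ from $\nu_2$ and put $\Delta_i=0$. With independent Bernoulli$(q)$ variables $B_i$, we may take
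\[
\xi_i=\zeta_i+B_i\Delta_i,\qquad\text{where }0\le\Delta_i\le5T/2\text{ and }\E\Delta_i\ge T/4.
\]
Given $A$, pick one index uniformly from each block $C_j$, $j\in A$, independently of everything else. Let $B'$ be obtained from $B$ by setting these $d$ coordinates to $1$. Put $\xi_i'=\zeta_i+B_i'\Delta_i$. We bound $\E[V(\xi')-V(\xi)]$ in two ways.

\smallskip
\noindent\textbf{(Step 3: the upper estimate.)}
The law of $B'$ has density
\[
L(b)=\E_A\prod_{j\in A}W_j(b),\qquad W_j(b)=\frac1{q|C_j|}\sum_{i\in C_j}b_i,
\]
with respect to the law of $B$. The $W_j(B)$ are independent with mean $1$, and $\E W_j(B)^2\le1+2/(qm)$. Hence $\Var L(B)\le\chi^2$.

Condition on $(\zeta,\Delta)$, and write $\Phi(B)=V(\xi)$. Let $B^{(i)}$ be $B$ with $B_i$ replaced by an independent copy $B_i''$. By \eqref{subgrad},
\[
\Phi(B)-\Phi(B^{(i)})\le\hat\theta_i(\xi)\,\Delta_i\,(B_i-B_i'').
\]
Also $\E[(B_i-B_i'')^2\mid B]\le B_i+q$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} now gives
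\[
\Var\Phi(B)\le\sum_i\E\big(\Phi(B)-\Phi(B^{(i)})\big)_+^2\le(5T/2)^2v^2.
\]
Since $\E[\Phi(B')-\Phi(B)]=\operatorname{Cov}(L(B),\Phi(B))$, Cauchy--Schwarz yields
\begin{equation}\label{up}
\E[V(\xi')-V(\xi)]\le\tfrac52T\chi v.
\end{equation}

\noindent\textbf{(Step 4: the lower estimate.)}
Write $\theta=\hat\theta(s_A+\xi)$ and $\mathcal E=\{\theta\in\Theta_A\}$. Apply \eqref{subgrad} at $s_A+\xi$ and at $\xi$:
\[
V(\xi')\ge V(s_A+\xi)+\ip\theta{\xi'-\xi-s_A},\qquad V(s_A+\xi)\ge V(\xi)+\ip{\hat\theta(\xi)}{s_A}.
\]
Both $\theta$ and $\hat\theta(\xi)$ lie in $\Theta$, so $\ip{\theta-\hat\theta(\xi)}{s_A}\le2md+2\eta_Amd$. Therefore
\begin{equation}\label{low1}
V(\xi')-V(\xi)\ge\ip\theta{\xi'-\xi}-2md(1+\eta_A).
\end{equation}
Put $U_i=(1-B_i)\Delta_i$. Then $0\le U_i\le5T/2$ and $\E U_i\ge T/8$. Averaging $\ip\theta{\xi'-\xi}$ over the picked indices gives
\[
G=\sum_{j\in A}\frac1{|C_j|}\sum_{i\in C_j}U_i\theta_i.
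\]
Let $\bar U$ be the same sum with every $\theta_i$ replaced by $1$. The weights $U_i/|C_j|$ lie in $[0,5T/m]$. By the definition of $\eta_A$, we have $G\ge\bar U-5Td\eta_A$ on $\mathcal E$, and $G\ge-5Td\eta_A$ always. Moreover $\E[\bar U\mid A]\ge Td/8$ and $\Var(\bar U\mid A)\le4T^2d/m$. It follows that
\[
\E G\ge Td\big(\Prob(\mathcal E)/8-2m^{-1/2}-5\eta\big).
\]
Combine this with \eqref{up} and \eqref{low1}, and use $m\le T$:
\[
\frac{\Prob(\mathcal E)}8\le\frac2{\sqrt m}+7\eta+\frac{2m}T+\frac{5\chi v}{2d}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:small}}
Let $r_k=k^{-1}\E\|\sum_{i\le k}\epsilon_ig(X_i)\|_{\cG}$. This quantity is unchanged if $\cG$ is replaced by $\co(\cG)$. In case (1), $r_k\to0$ by the Glivenko--Cantelli property. In case (2), $r_k\lesssim k^{-1/2}$ by \eqref{local}.

Fix $t\in(0,1)$ and an integer $k$. Put $q=k/n$ and $T=(c_0n/k)^{1/p}$, so that \eqref{jump} holds for large $n$. Choose a power $M$ of two with $tT/2<m\le tT$. Then $m\asymp n^{1/p}$ and $M\to\infty$. Take $d=1$ and $A=\{j\}$ with $j$ uniform, and let $f_0=\one_{I_j}$. Then
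\[
\chi^2=2/(qmM)=2/k.
\]
Let $\Theta_j$ be the closure of the set of vectors $g(X)$, where $g\in\co(\cG)$ has loss at most $t/\sqrt M$ at $\one_{I_j}$. The loss is the one in the case under consideration. We apply Theorem \ref{thm:plant} conditionally on a design in $\mathcal D$.

\smallskip
\noindent\textbf{(The term $\chi v$.)}
Each $g$ above has $\|g\|_n^2\le6/M$, by \eqref{balls}, or else $Pg^2\le4/M$. Writing $B_i+q=(B_i-q)+2q$, we get
\[
v^2\le\frac{12k}M+2k\|(\Prob_n-P)g^2\|_{\co(\cG)}+\E_B\Big\|\sum_i(B_i-q)g^2(X_i)\Big\|_{\co(\cG)}.
\]
By symmetrization and contraction, the last two terms have expectations $\lesssim kr_n$ and $\lesssim\E[Nr_N]$, where $N=\sum_iB_i$. The map $l\mapsto lr_l$ is non-decreasing and subadditive, and $\E N=k$. So $\E[Nr_N]\le2kr_k$, and
\[
\E[\chi v\one_{\mathcal D}]\lesssim(1/M+r_n+r_k)^{1/2}.
\]

\noindent\textbf{(The term $\eta$.)}
In case (1), \eqref{balls} gives $\eta\le2t$. In case (2) we must also consider functions with $\|g-\one_{I_l}\|_P\le t/\sqrt M$ for some $l$. Since $|g|\le1$, we have $|g-1|=1-g$ and $\dist(g,[0,1])=g_-$. By Cauchy--Schwarz, $nP(g_-\one_{I_j})\le tm$ for all $j$, and $nP((1-g)\one_{I_l})\le tm$. Hence $\eta_{\{j\}}\le2t+D_j/m$, where
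\[
D_j=n\|(\Prob_n-P)((1-g)\one_{I_j})\|_{\co(\cG)}+n\|(\Prob_n-P)(g_-\one_{I_j})\|_{\co(\cG)}.
\]
The class $\{g\one_{I_j}:g\in\cG\}$ inherits (B) or (U), and its members have norm at most $M^{-1/2}$. Symmetrization, contraction and \eqref{local} give
\[
\E D_j\lesssim\sqrt m\,M^{\alpha/4}+M^{\alpha/2}.
\]
This is $o(m)$, because $p<1+2/\alpha$ implies $M^{\alpha/2}\asymp n^{\alpha(p-1)/(2p)}=o(n^{1/p})$.

\smallskip
By Theorem \ref{thm:plant} and \eqref{design}, the probability of a loss at most $t/\sqrt M$, averaged over $j$, is at most $C(t+\sqrt{r_k})+o(1)$. Here $C$ does not depend on $t$ or $k$. Choose $t$ small and $k$ large. Finally, $t/\sqrt M=t\sqrt{m/n}\asymp n^{-1/2+1/(2p)}$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
The prior is a random Cantor set, supplied by the next lemma.

\begin{lemma}\label{lem:cantor}
Let $\beta\in[0,1/2)$ and $c_\beta=(1-2^{2\beta-1})/16$. Let $k>0$, and let $0\le J_0\le J$ be integers with $2^{J_0}\le c_\beta k$. There is a random set $A$ of $d=2^{\lfloor\beta J_0\rfloor}$ dyadic intervals of length $2^{-J}$ such that:
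\begin{enumerate}
\item for each $l\le J$, at most $2^{\beta l}$ dyadic intervals of length $2^{-l}$ contain a member of $A$;
\item $\E(1+2^{J+1}/k)^{|A\cap A'|}-1\le4d^2/k$, where $A'$ is an independent copy.
\end{enumerate}
\end{lemma}

We treat both classes at once. Put $a=0$ for $\mathcal I$ and $a=\alpha$ for $\mathcal C_\alpha$, and let $\beta=a/(2+a)$. Set
\[
T=n^{2/(2p+2+a)},\qquad q=c_0T^{-p},\qquad k=nq.
\]
Then \eqref{jump} holds for large $n$, and
\begin{equation}\label{balance}
Tk^\beta\asymp k,\qquad k/n\asymp\rho_n^2.
\end{equation}
Choose $J_0$ with $c_\beta k/2<2^{J_0}\le c_\beta k$. Choose $J$ so that $m=n2^{-J}$ lies in $(tT/2,tT]$. For large $n$ we have $J\ge J_0\ge0$, because $2^J\ge n/T\ge k$ and $k\to\infty$.

Take $A$ from Lemma \ref{lem:cantor}, so that $d\asymp k^\beta$. Let $\pi$ be the law of the indicator of the union of the intervals in $A$. By part (1) of the lemma, this indicator belongs to $\cF$. Since $2/(qm)=2^{J+1}/k$, part (2) gives $\chi\le2d/\sqrt k$.

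Let $\Theta_A$ be the closed ball of radius $\sqrt{tmd}$ about $s_A$. On $\mathcal D$, \eqref{balls} gives $\eta\le2\sqrt t$ and $v^2\le9md$. By \eqref{balance},
\[
\chi v/d\le6\sqrt{md/k}\lesssim\sqrt t.
\]
Also $m/T\le t$. Since $t\ge T^{-1/2}$, we have $m\ge\sqrt T/2$, and so
\[
m^{-1/2}+\Prob(\mathcal D^c)\lesssim T^{-1/4}\le\sqrt t.
\]
By Theorem \ref{thm:plant}, the event $\|\hat\theta-f_0\|_n\le\sqrt{tmd/n}$ has probability $\lesssim\sqrt t$ under $\pi$. Finally, $\sqrt{tmd/n}\asymp t\rho_n$ by \eqref{balance}.\qed

\subsection{Proof of Theorem \ref{thm:upper}}
Write $\delta=\delta_n$. The loss is at most $2$, so we may assume that $n$ is large and $\tau\ge4$. We will use $\Prob(|\xi_1|>t)\le t^{-p}$ and $\|\xi_1\|_{2,1}\le1$.

\smallskip
\noindent\textbf{(Step 1: a basic inequality.)}
Let $H$ be Huber's loss: $H(0)=0$, and $H'$ is the projection onto $[-\tau,\tau]$. For $|u|\le1$, direct calculation gives
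\[
\min_{|\theta|\le1}\big\{\tfrac12(y-\theta)^2+\tau|\theta-u|\big\}=H(y-u)+\tfrac12(|y|-1-\tau)_+^2.
\]
The minimizer is $\theta=u$ when $|y-u|\le\tau$.

Let $u$ attain the infimum in \eqref{pen} for $\hat\theta^\tau$, within the closure of $\{f(X):f\in\cF\}$. By the last display, $u$ minimizes $\sum_iH(Y_i-u_i)$ over this closure. Moreover $\hat\theta^\tau_i=u_i$ whenever $|\xi_i|\le\tau-2$. With $N=\#\{i:|\xi_i|>\tau-2\}$, we get
\begin{equation}\label{spikes}
|\hat\theta^\tau-u|^2\le4N,\qquad\E N\le2^pn\tau^{-p}=2^pn\delta^2.
\end{equation}
For $|g|\le2$, convexity of $H$ gives
\[
H(\xi-g)-H(\xi)\ge-H'(\xi)g+\tfrac12g^2\one\{|\xi|\le\tau-2\}.
\]
Put $\hat g=u-f_0(X)$, $\mu=\E H'(\xi_1)$ and $\omega_i=H'(\xi_i)-\mu$. Since $\E\xi_1=0$, we have $|\mu|\le\E(|\xi_1|-\tau)_+\le\tau^{1-p}\le\delta$. Comparing $u$ with $f_0(X)$ yields
\begin{equation}\label{basic}
\tfrac12|\hat g|^2\le\ip\omega{\hat g}+\sqrt n\,\delta|\hat g|+2N.
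\end{equation}

\noindent\textbf{(Step 2: localization.)}
Consider the functions $\lambda g/2$ and $\lambda g^2/4$, for $g\in\cF-f_0$ and rational $\lambda\in[0,1]$. Let $\cH$ consist of those with $\|\cdot\|_P\le\delta$. It satisfies the same condition as $\cF$, with a larger $K$. Indeed the maps involved are Lipschitz, and discretizing $\lambda$ costs only $O(\log(2/\eps))$ in entropy. Define
\[
w=\frac1{n\delta^2}\Big(\Big\|\sum_i\omega_ih(X_i)\Big\|_{\cH}+n\|(\Prob_n-P)h\|_{\cH}\Big).
\]
For $g\in\cF-f_0$, put $x=\|g\|_P/\delta$ and $z=\|g\|_n/\delta$. Taking $\lambda=1/\lceil1+x\rceil$, we find
\[
|\ip\omega{g(X)}|\le2(2+x)w\,n\delta^2,\qquad x^2\le z^2+4(2+x)w.
\]
The second inequality gives $x\lesssim1+z+w$. Hence
\[
|\ip\omega{g(X)}|\lesssim w(1+z+w)\,n\delta^2.
\]
This bound involves $g$ only through $g(X)$, so it extends to $\hat g$. Inserting it in \eqref{basic} gives
\[
\frac{|\hat g|}{\sqrt n\,\delta}\lesssim1+w+\Big(\frac N{n\delta^2}\Big)^{1/2}.
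\]
In view of \eqref{spikes}, it remains to prove $\E w\lesssim1$.

Since $\delta\ge n^{-1/(2+\alpha)}$, the second term of $w$ has bounded mean by \eqref{local}. For the first term we use \eqref{mult} and $|\omega_1|\le(|\xi_1|\wedge\tau)+1$. It suffices to find a function $\psi$ as in \eqref{mult} with
\begin{equation}\label{goal}
\psi(n)+\int_0^\tau\psi\big(n\Prob(|\xi_1|>t)\big)\,dt\lesssim n\delta^2.
\end{equation}
In every case below, $\psi(k)=C\{\sqrt k\,\delta^{1-\alpha/2}+\psi_1(k)\}$. The first summand contributes $\lesssim\sqrt n\,\delta^{1-\alpha/2}\le n\delta^2$ to \eqref{goal}, so we only check $\psi_1$.

\smallskip
\noindent\textbf{(Step 3: condition (B).)}
By \eqref{local} with $b=1$ and $\sigma=\delta\vee k^{-1/(2+\alpha)}$, we may take $\psi_1(k)=k^\beta$, where $\beta=\alpha/(2+\alpha)$. Note that $n^\beta\le n\delta^2$. If $p\ge1/\beta$, then
\[
n^\beta\int_0^\tau\Prob(|\xi_1|>t)^\beta\,dt\le n^\beta\|\xi_1\|_{p,1}\le n\delta^2.
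\]
If $p<1/\beta$, then $\delta=n^{-p/(2p+2+\alpha)}$ and $\tau=(n\delta^2)^{1-\beta}$. The same integral term is then $\lesssim n^\beta\tau^{1-p\beta}=\tau(n\delta^2)^\beta=n\delta^2$.

\smallskip
\noindent\textbf{(Step 4: condition (U).)}
Replacing $\alpha$ by $\alpha\vee(2/p)$ preserves (U) and does not change $\delta$. So we may assume
\[
\alpha\ge2/p,\qquad\delta=n^{-1/(2+\alpha)},\qquad\tau\le\delta^{-\alpha}=n\delta^2.
\]
We need a smaller remainder than $k^\beta$.

\begin{lemma}\label{lem:U}
Let $n\ge2$ and $\delta=n^{-1/(2+\alpha)}$. Let $\cH$ satisfy \textup{(U)}, with $\|h\|_\infty\le1$ and $\|h\|_P\le\delta$ for all $h\in\cH$. Then for $1\le k\le n$,
\[
\E\Big\|\sum_{i=1}^k\epsilon_ih(X_i)\Big\|_{\cH}\lesssim\sqrt k\,\delta^{1-\alpha/2}+(1+\delta^{1-\alpha})\log^2n.
\]
If $\alpha<1$ and $k\le\sqrt n$, the last term can be replaced by $1$.
\end{lemma}

If $\alpha\ge1$, take $\psi_1(k)=(k\wedge1)\,\delta^{1-\alpha}\log^2n$. Its contribution to \eqref{goal} is
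\[
\lesssim\tau\delta^{1-\alpha}\log^2n=n\delta^2\cdot\delta^{1-2/p}\log^2n\lesssim n\delta^2,
\]
because $p>2$.

If $\alpha<1$, take $\psi_1(k)=(k\wedge1)+\big((k/\sqrt n)\wedge1\big)\log^2n$. Its contribution is
\[
\lesssim\tau+\log^2n\int_0^\infty\big(1\wedge\sqrt n\,t^{-p}\big)\,dt\lesssim\tau+n^{1/(2p)}\log^2n.
\]
This is $\lesssim n\delta^2$, because $n\delta^2\ge n^{1/(p+1)}$.\qed

\subsection{Proof of Corollary \ref{cor}}
The upper bounds are Theorem \ref{thm:upper}.

The proof of Theorem \ref{thm:lower} uses the error law only through \eqref{jump}, at one value of $T$ and with $q=c_0T^{-p}$. Let $\xi_1=\pm T$ with probability $T^{-p}/2$ each, and $\xi_1=0$ otherwise. This law is centered and has $\|\xi_1\|_{p,1}=1$. For large $n$ it satisfies \eqref{jump} with $c_0=1/2$. Taking $t$ to be a small constant gives the two noise rates. The same law, with the value of $T$ used there, may be inserted in the proof of Theorem \ref{thm:small}; this gives the first row of the table in the introduction.

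The term $\delta=n^{-1/(2+\alpha)}$ is the classical lower bound for all estimators. Take $M=\lceil\delta^{-\alpha}\rceil$ cells of equal probability, and the $2^M$ functions that equal $0$ or $\delta$ on each cell. This class satisfies (B) and (U) with $K=2$. Let the errors be Gaussian, scaled so that $\|\xi_1\|_{p,1}=1$. On $\mathcal D$, each cell has $\asymp\delta^{-2}$ observations. Assouad's lemma \cite[Chapter 2]{Ts}, applied given the design, yields risk $\gtrsim\delta$.\qed

\section{Remaining proofs}\label{sec:rest}

\subsection{The entropy of $\mathcal C_\alpha$}

\begin{lemma}\label{lem:entropy}
For uniform $P$, the class $\mathcal C_\alpha$ satisfies \textup{(B)}, with $K$ depending only on $\alpha$.
\end{lemma}

\begin{proof}
Given $\one_S\in\mathcal C_\alpha$, label each dyadic interval as inside $S$, outside $S$, or mixed. Only the children of mixed intervals have labels that are not inherited. So the labels at length $2^{-j}$ leave at most $9^{2^{\beta j}}$ possibilities for those at length $2^{-j-1}$. Hence the logarithm of the number of labelings at length $2^{-l}$ is $\lesssim2^{\beta l}$.

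Each labeling defines a bracket, from the inside intervals to the inside and mixed ones together. Its squared $L_2(P)$ size is at most $2^{-(1-\beta)l}$. Take the smallest $l$ for which this is at most $\eps^2$. Then $2^{\beta l}\lesssim\eps^{-2\beta/(1-\beta)}=\eps^{-\alpha}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cantor}}
Put $\kappa_l=\lfloor\beta(l\wedge J_0)\rfloor$, and call level $l\ge1$ \emph{branching} if $\kappa_l=\kappa_{l-1}+1$. Start from $[0,1)$. At a branching level, keep both halves of every current interval. At any other level, keep one half of each, chosen by independent fair coins. After level $l$ there are $2^{\kappa_l}\le2^{\beta l}$ intervals. Let $A$ be the set of intervals after level $J$. This proves (1).

Let $Z_l$ be the number of intervals common to two independent constructions after level $l$. Then $Z_0=1$ and $Z_J=|A\cap A'|$. At a branching level, $Z_l=2Z_{l-1}$. At other levels, $Z_l$ is conditionally Binomial$(Z_{l-1},1/2)$. Define $u_J=2^{J+1}/k$ and
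\[
u_{l-1}=\begin{cases}2u_l(1+u_l/2)&\text{if $l$ is branching},\\ u_l/2&\text{otherwise}.\end{cases}
\]
Then $\E(1+u_l)^{Z_l}$ does not depend on $l$. So the left side of (2) equals $u_0$.

The linearized recursion has solution $\bar u_l=2^{l+1}4^{\kappa_J-\kappa_l}/k$, and
\[
u_l=\bar u_l\prod_{l'>l,\ l'\text{ branching}}(1+u_{l'}/2).
\]
All branching levels are at most $J_0$. For $l\le J_0$ we have $\kappa_J-\kappa_l\le\beta(J_0-l)+1$, and hence
\[
\sum_{l\le J_0}\bar u_l\le\frac{8\cdot2^{J_0}}k\sum_{i\ge0}2^{-(1-2\beta)i}\le\frac12.
\]
If $u_{l'}\le2\bar u_{l'}$ for all $l'>l$, the product above is at most $e^{1/2}<2$. By backward induction, $u_0\le2\bar u_0=4d^2/k$.\qed

\subsection{Proof of Lemma \ref{lem:U}}
Put $b=\delta\vee\sqrt k\,\delta^{1+\alpha/2}$, so that $\delta\le b\le1$. Split each $h$ into its truncation to $[-b,b]$ and a remainder. The truncated class satisfies (U). By \eqref{local}, it contributes $\lesssim\sqrt k\,\delta^{1-\alpha/2}+\delta^{1-\alpha}$. The remainder contributes at most $\int_b^1\E N_u\,du$, where
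\[
N_u=\sup_{h\in\cH}\#\{i\le k:|h(X_i)|>u\}.
\]
For $\delta\le u\le1$ and $w=\delta^2/u^2$, we claim that
\begin{equation}\label{count}
\E N_u\lesssim kw+\frac{u^{-\alpha}\log n}{\log(e+1/(kw))}.
\end{equation}

This is trivial if $w\ge1/8$, so let $w<1/8$. We use a variant of the Vapnik--Chervonenkis double sampling argument. Take $N=\lceil ek+1/w\rceil\le5n$ i.i.d.\ points $X_1,\dots,X_N$. Call $S\subset\{1,\dots,N\}$ \emph{isolated} if some $h\in\cH$ has $|h(X_i)|>u$ for $i\in S$ and $|h(X_i)|\le u/2$ for $i\notin S$.

Suppose the isolated sets shatter $D$ indices, and let $Q$ be the empirical measure of the corresponding points. By the Varshamov--Gilbert bound, there are at least $e^{D/8}$ subsets of these indices at mutual Hamming distance at least $D/4$. The associated functions are more than $u/4$ apart in $L_2(Q)$. So (U) gives $D\le D_u:=8K(8/u)^\alpha$. By Sauer's lemma there are at most $(N+1)^{D_u}$ isolated sets.

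For $1\le s\le k$, let $\pi_s$ be the probability that some $h\in\cH$ has $|h(X_i)|>u$ for all $i\le s$. On this event, take the first such $h$ in an enumeration of $\cH$. It is independent of $X_{s+1},\dots,X_N$, and $P(|h|>u/2)\le4w\le1/2$. So it isolates $\{1,\dots,s\}$ with conditional probability at least $(1-4w)^N\ge e^{-8wN}$. Counting isolated sets of size $s$ in expectation, we obtain
\[
\binom Ns\pi_se^{-8wN}\le(N+1)^{D_u}.
\]
Consequently
\[
\Prob(N_u\ge s)\le\binom ks\pi_s\le(k/N)^se^{8wN}(N+1)^{D_u}.
\]
Since $\log(N/k)\ge1$, summing over $s$ gives
\[
\E N_u\le2+\frac{8wN+D_u\log(N+1)}{\log(N/k)}.
\]
Now $wN\lesssim kw+1$ and $\log(e+1/(kw))\le\log(N/k)\lesssim\log n$. This proves \eqref{count}.

It remains to integrate \eqref{count} over $[b,1]$. The first term gives at most $k\delta^2/b\le\sqrt k\,\delta^{1-\alpha/2}$. The second gives at most
\[
\log n\int_\delta^1u^{-\alpha}\,du\lesssim(1+\delta^{1-\alpha})\log^2n.
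\]
Finally, let $\alpha<1$ and $k\le\sqrt n$, so that $k\delta^2\le n^{-1/6}$. For $u\ge n^{-1/24}$ we have $1/(kw)\ge n^{1/12}$, and the second term of \eqref{count} is at most $12u^{-\alpha}$. The range $u<n^{-1/24}$ contributes $\lesssim n^{-(1-\alpha)/24}\log n\lesssim1$. Since also $\delta^{1-\alpha}\le1$, the last assertion follows.\qed

\begin{thebibliography}{99}

\bibitem{ABDL} L.~Addario-Berry, N.~Broutin, L.~Devroye and G.~Lugosi. On combinatorial testing problems. \emph{Ann. Statist.} 38, 2010.

\bibitem{AG} O.~Al-Ghattas. Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041, 2026.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CM} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50, 2022.

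\bibitem{DLX} Y.~Ding, R.~Li and L.~Xue. New empirical process tools and their applications to robust deep ReLU networks and phase transitions for nonparametric regression. arXiv:2511.15841.

\bibitem{FGZ} J.~Fan, Y.~Gu and W.-X.~Zhou. How do noise tails impact on deep ReLU networks? \emph{Ann. Statist.} 52, 2024. arXiv:2203.10418.

\bibitem{Ga} I.~Gannaz. Robust estimation and wavelet thresholding in partially linear models. \emph{Stat. Comput.} 17, 2007.

\bibitem{Gr} R.~Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? \emph{IEEE Trans. Signal Process.} 59, 2011.

\bibitem{GN} R.~Gribonval and M.~Nikolova. A characterization of proximity operators. \emph{J. Math. Imaging Vision} 62, 2020. arXiv:1807.04014.

\bibitem{HW} Q.~Han and J.~A.~Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47:2286--2319, 2019. Numbering follows arXiv:1706.02410.

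\bibitem{HW2} Q.~Han and J.~A.~Wellner. Robustness of shape-restricted regression estimators: an envelope perspective. arXiv:1805.02542, 2018.

\bibitem{KP} A.~K.~Kuchibhotla and R.~K.~Patra. On least squares estimation under heteroscedastic and heavy-tailed errors. \emph{Ann. Statist.} 50, 2022. arXiv:1909.02088.

\bibitem{MvdG} C.~Mitchell and S.~van de Geer. Optimal oracle inequalities for model selection. arXiv:0806.4140, 2008.

\bibitem{SN} C.~Scott and R.~Nowak. Minimax-optimal classification with dyadic decision trees. \emph{IEEE Trans. Inform. Theory} 52, 2006.

\bibitem{SO} Y.~She and A.~B.~Owen. Outlier detection using nonconvex penalized regression. \emph{J. Amer. Statist. Assoc.} 106, 2011.

\bibitem{Ts} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vdVW} A.~W.~van der Vaart and J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

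\bibitem{vdVW2} A.~W.~van der Vaart and J.~A.~Wellner. A local maximal inequality under uniform entropy. \emph{Electron. J. Stat.} 5, 2011.

\end{thebibliography}

\end{document}
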